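# Minimax Rates for Robust Offline Reinforcement Learning under $\mathcal P$-type Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\mathcal P$-type uncertainty set contains every non-Markovian environment whose observation law, under each fixed action sequence, lies within $f$-divergence $\xi$ of the nominal law. Huang, Liang and Yang (2024) introduced these sets and stated $O(1/\sqrt N)$ guarantees from $N$ offline trajectories for total variation (TV) and for the Kullback–Leibler (KL) divergence. We determine how far such guarantees can be improved. For KL, finding an $\epsilon$-optimal robust policy at horizon $H$ can require $\exp(\Omega(\xi2^H/\epsilon))$ trajectories, even if the nominal model has rank two, is well conditioned, and is covered by the data. For general finite model classes, we find the minimax rate for every convex $f$, up to constant factors. For $f$ of linear growth, the lower bound assumes that $\xi$ is less than half the largest possible divergence. The sample complexity is $O(\epsilon^{-2})$ exactly when $f$ is eventually affine, and it is of order $\epsilon^{-6}$ for the Hellinger distance. At fixed accuracy, it is polynomial in $H$ exactly when $f$ grows either linearly or at least like a stretched exponential.

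***Keywords:*** Robust RL, offline RL, non-Markovian decision processes, minimax lower bounds

## 1 Introduction

Offline reinforcement learning (RL) selects a policy from logged data. Robust offline RL also asks the policy to perform well in all environments close to the one that produced the data. In non-Markovian processes, closeness can be measured on whole observation sequences. Huang, Liang and Yang (2024), henceforth HLY, formalized this through $\mathcal P$-type uncertainty sets, which impose one divergence constraint for each action sequence.

HLY give upper bounds for low-rank nominal models under a type-I concentrability coefficient, and for general models under a type-II coefficient. Their KL bounds contain a factor $3\exp(1/\eta^*)$, where $\eta^*$ is a lower bound on certain optimal dual variables. They give no lower bounds, so it is unclear whether this factor is needed and which other divergences would behave well.

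Two difficulties are specific to these sets. (i) The constraints concern fixed action sequences, while a policy reacts to observations. A policy can therefore be exposed to far more than one constraint's worth of perturbation. (ii) The constraints overlap, because action sequences with a common prefix must induce the same initial observation law. A worst-case model thus cannot be moved to a new center one constraint at a time. We ask:

*Q: For each divergence, how many offline trajectories are necessary and sufficient under a $\mathcal P$-type uncertainty set?*

**Our contributions.**

- **A doubly exponential lower bound for low-rank models.** With binary actions and observations, KL sets can require $\frac12\exp(\xi2^{H-4}/\epsilon)$ trajectories. The exponent is tight up to a constant. A singly exponential lower bound remains when all conditional probabilities lie in $[1/4,3/4]$ (Theorem 4.1).

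- **The minimax rate for every divergence.** We prove matching bounds in terms of the coverage $C$, the logarithmic class size $d$, and a feedback coefficient $K\le|\mathcal A|^{H-2}$ of the optimal policy (Theorem 5.1). Table 1 lists examples. For TV, the upper bound improves HLY's bound for general models by a factor of at least $H$.

- **Two dichotomies.** We identify the divergences that permit the rate $1/\sqrt N$, and those that permit polynomial dependence on $H$ (Corollary 5.2).

| Divergence | $f(t)$ | Minimax sample complexity |
|---|---|---|
| Total variation | $\lvert t-1\rvert/2$ | $Cd\,\epsilon^{-2}$ |
| Neyman $\chi^2$ | $(t-1)^2/t$ | $Cd\,\epsilon^{-3}$ |
| Reverse KL | $t-1-\log t$ | $Cd\,\epsilon^{-4}$ |
| Squared Hellinger | $(\sqrt t-1)^2/2$ | $Cd\,\epsilon^{-6}$ |
| KL | $t\log t-t+1$ | $Cd\,\epsilon^{-2}\exp(\Theta(\xi K/\epsilon))$ |
| Pearson $\chi^2$ | $(t-1)^2$ | $Cd\,K^2\epsilon^{-4}$ |

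*Table 1. Orders for small $\epsilon$, with constants depending only on $f$ and $\xi$. The TV and Hellinger lower bounds assume $\xi<1/2$.*

## 2 Related Work

**Offline RL.** Pessimism over a likelihood confidence set was analyzed by Uehara and Sun (2022). Blanchet et al. (2023) extended it to robust problems under the name double pessimism, and HLY applied it to non-Markovian processes. Our upper bounds are a new analysis of this algorithm. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for non-robust off-policy evaluation under history-dependent logging. Our low-rank bounds hold for every way of collecting data.

**Robust RL and optimization.** For a single divergence ball, Duchi and Namkoong (2021) show that rare events slow down learning in a way governed by the growth of $f$. Li (2026) treats sample average approximation for general divergences. Our lower bounds for superlinear $f$ use this known rare-event mechanism and amplify it through feedback. For rectangular KL sets in Markov models, Shi and Chi (2024) and Wang et al. (2026) give bounds involving the smallest positive transition probability. Lu et al. (2024) and He et al. (2025) prove hardness caused by states that nominal data rarely reach. None of these works treats the overlapping constraints of a $\mathcal P$-type set, and we know of no earlier sample complexity lower bound for such sets.

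**Non-Markovian processes.** Well-conditioned predictive state representations (PSRs) are due to Liu et al. (2023). Our simulation lemma builds on the optimal causal coupling of Beiglböck and Zona (2025, Section 3), who express it through running extrema of the likelihood ratio and derive a horizon-free Pinsker inequality. We add actions and apply the coupling to a worst-case model. We also modify it to preserve mass of large likelihood ratio, which gives the sharp bounds for $f$ of linear growth. The logarithm of our feedback coefficient is the maximal leakage of Issa et al. (2020) from observations to actions.

## 3 Preliminaries

**Notations.** Logarithms are natural, $(t)_+=\max\{t,0\}$, and $\mathtt D_{\mathtt H}^2(\mu,\nu)=\frac12\sum(\sqrt\mu-\sqrt\nu)^2$.

### 3.1 Non-Markovian Decision Processes

The observation space $\mathcal O$ and action space $\mathcal A$ are finite, and the first observation $o_1$ is fixed. Write $x_h=(o_{1:h},a_{1:h-1})$ and $\tau_h=(x_h,a_h)$. A *model* is a nonnegative function $P$ on histories such that
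$$P(x_1)=1,\qquad \sum_oP(x_h,a,o)=P(x_h)\quad\text{for all }h<H\text{ and }a.$$
For $\mathbf a=a_{1:H-1}$, let $P_{\mathbf a}$ be the resulting law of the observations.

For a randomized, history-dependent policy $\pi$, put $\pi(x_h)=\prod_{j<h}\pi_j(a_j|x_j)$, and let $P^\pi$ be the law of $\tau_H$. Given a known reward $R(\tau_H)\in[0,1]$, the value of $\pi$ is $V_P^\pi=\mathbb E_P^\pi R$.

### 3.2 Robust RL

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Adding a multiple of $t-1$ leaves the divergence unchanged, so we assume $f\ge0$. Let $f'$ be the right derivative, $f(0)=\lim_{t\downarrow0}f(t)$, and $c_f=\lim_{t\to\infty}f'(t)$. We call $f$ *superlinear* if $c_f=\infty$, and *of linear growth* otherwise. Define
$$F(q,p)=pf(q/p)\ \ (p>0),\qquad F(q,0)=c_fq,\qquad \mathtt D_f(\mu,\nu)=\sum_zF(\mu(z),\nu(z)),$$
with $0\cdot\infty=0$. The function $F$ is nonnegative, lower semicontinuous, convex and homogeneous. In particular, it is subadditive, and $\mathtt D_f$ satisfies the data processing inequality.

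The $\mathcal P$-type uncertainty set of radius $\xi>0$ and the robust value are
$$B(P)=\{\text{models }Q:\ \mathtt D_f(Q_{\mathbf a},P_{\mathbf a})\le\xi\text{ for all }\mathbf a\},\qquad V^\pi_{B(P)}=\min_{Q\in B(P)}V_Q^\pi .$$
The learner receives $N$ independent trajectories from a behavior policy $\rho$ in an unknown nominal model $P^*$. The *gap* of its output $\hat\pi$ is $\max_\pi V^\pi_{B(P^*)}-V^{\hat\pi}_{B(P^*)}$.

### 3.3 Low-rank Non-Markovian Decision Processes

We only need PSRs with one-step core tests. The prediction feature $\bar\psi(\tau_h)\in\mathbb R^{\mathcal O}$ is the law of $o_{h+1}$ given $\tau_h$. A model is a *$\gamma$-well-conditioned one-step PSR* if, for every future $w$, the probability of its observations given $\tau_h$ and its actions has the form $\mathbf m(w)^\top\bar\psi(\tau_h)$, where
$$\sum_w\pi(w|\tau_h)\,|\mathbf m(w)^\top v|\le\|v\|_1/\gamma\qquad\text{for all }\pi,\tau_h,v .$$
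Such a model has rank at most $|\mathcal O|$. HLY's *type-I coefficient* of $\pi$ is the least $C_{\rm p}$ such that $\mathbb E^\pi[\bar\psi\bar\psi^\top]\preceq C_{\rm p}\,\mathbb E^\rho[\bar\psi\bar\psi^\top]$ at every step, under the nominal model.

## 4 Lower Bounds with a Low-rank Nominal Model

In this section the divergence is KL and $\mathcal O=\mathcal A=\{0,1\}$.

### 4.1 Instance Design

We construct two models, indexed by $\sigma\in\{0,1\}$, with horizon $H=m+2+n$.

**Echo phase.** The observations $o_2,\dots,o_{m+2}$ are independent fair coins. The *echo is correct* if $a_h=o_h$ for $2\le h\le m+1$.

**Decision phase.** The action $a_{m+2}$ selects an arm. The last $n$ observations have law $\mu_0$ if the arm is $\sigma$, and law $(1-p)\mu_0+p\mu_1$ otherwise. A *failure* occurs if at least half of them equal one. The reward is one if the echo is correct and no failure occurs, and zero otherwise.

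A fixed action sequence echoes correctly with probability $2^{-m}$. A perturbation applied only after a correct echo is therefore charged $2^{-m}$ times its divergence. A good policy always echoes correctly, so it faces the radius $\xi2^m$.

### 4.2 Theoretical Guarantee

**Theorem 4.1.** *In each case below there are two $\frac12$-well-conditioned one-step PSRs of rank at most two, in which every policy has type-I coefficient at most $2$ under the uniform behavior policy. Every learner that uses $N$ episodes, even adaptively collected ones, has at least the stated gap with probability at least $1/4$ in one of the two models.*

*(i) For any $H\ge4$, $\xi>0$ and $N\ge1$, the gap is*
$$\frac12\min\Big\{1,\frac{\xi2^{H-3}}{\log(2N)}\Big\}.$$

*(ii) For any $\xi\le1$, $n\ge200$ and $N\le\frac12e^{n/64}$, the gap is $1/6$. Here $H=n+O(\log(n/\xi))$, and all conditional observation probabilities lie in $[1/4,3/4]$.*

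By part (i), guaranteeing accuracy $\epsilon<1/2$ requires $N\ge\frac12\exp(\xi2^{H-4}/\epsilon)$. Thus HLY's factor $3\exp(1/\eta^*)$ cannot be replaced by any function of $H$, $\xi$, the rank, the conditioning and the coverage, since the worst-case gap decays no faster than $1/\log N$. Part (ii) shows that a lower bound on the conditional probabilities does not restore polynomial sample complexity. The proof is in Appendix C.

## 5 Minimax Rates under General Non-Markovian Decision Processes

### 5.1 Algorithm Design

Let $\Theta$ be a finite model class containing $P^*$. We use double pessimism.

**Model estimation.** Let $\mathcal L(P)=\sum_{j\le N}\log P(x_H^j)$ be the log-likelihood of the data. For a failure probability $\alpha$, put $\beta=\log(2|\Theta|/\alpha)$ and
$$\mathcal C=\{P\in\Theta:\ \mathcal L(P)\ge\max\nolimits_{\Theta}\mathcal L-\beta\}.$$

**Robust policy planning.** Return $\hat\pi\in\arg\max_\pi\min_{P\in\mathcal C}V^\pi_{B(P)}$.

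### 5.2 Theoretical Guarantee

**Concentrability coefficient.** Let $\chi_P(\pi|\rho)=\sum_{\tau_H}P^\pi(\tau_H)^2/P^\rho(\tau_H)$. HLY's type-II coefficient sums the analogous quantities over all steps, so it lies between $\chi_P$ and $H\chi_P$.

**Feedback coefficient.** Let
$$K(\pi)=\sum_{a_{1:H-1}}\ \max_{o_{2:H-1}}\pi(x_H).$$
It equals one for policies that ignore observations, and it is always at most $|\mathcal A|^{H-2}$. For a deterministic policy, it counts the action sequences that the policy can produce.

**Two moduli.** For $r\ge0$, $p\in[0,1]$ and $L\ge1$, define
$$\omega_r(p)=\max\{q\in[0,1]:F(q,p)+F(1-q,1-p)\le r\},\qquad s_f(L)=1-\frac{f'(L)}{c_f}.$$
The first is the largest probability to which radius $r$ can raise an event of probability $p$. The second is used only for linear growth, with $s_f=0$ if $c_f=0$.

**Minimax gap.** A *$(K,C,d)$-problem* is a tuple $(\mathcal O,\mathcal A,H,R,\rho,\Theta)$, known to the learner, such that $|\Theta|\le2^d$ and each $P\in\Theta$ has an optimal robust policy $\pi^*$ with $K(\pi^*)\le K$ and $\chi_P(\pi^*|\rho)\le C$. Let $\mathfrak R_N$ be the infimum of all $\epsilon$ such that every such problem has a learner whose gap is at most $\epsilon$ with probability at least $9/10$, for every $P^*\in\Theta$. The sample complexity is $N(\epsilon)=\min\{N:\mathfrak R_N\le\epsilon\}$.

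**Theorem 5.1.** *Let $K\ge3$ and $C\ge8$, let $d,N\ge1$ be integers, and put $\delta_N=\min\{1,\sqrt{Cd/N}\}$.*

*(i) If $f$ is superlinear, then for every $\xi>0$,*
$$\tfrac1{72}\,\omega_{\xi K}(\delta_N)\le\mathfrak R_N\le20\,\omega_{\xi K}(\delta_N).$$

*(ii) If $f$ has linear growth and $0<2\xi<f(0)+c_f$, then for some $c>0$ depending only on $f$ and $\xi$,*
$$c\inf_{L\ge1}\{L\delta_N+s_f(L)\}\le\mathfrak R_N\le20\inf_{L\ge1}\{L\delta_N+s_f(L)\}.$$

*Double pessimism attains both upper bounds, for every $\xi$. The lower bounds use three actions, with horizon $2+\lfloor\log_3K\rfloor$ in (i) and horizon $3$ in (ii).*

For superlinear $f$, feedback multiplies the radius by $K$. For linear growth, neither feedback nor the horizon affects the rate, which depends on how quickly the slope of $f$ approaches its limit.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, the orders in Table 1 hold. Moreover:*

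*(a) $\mathfrak R_N=O(N^{-1/2})$ as $N\to\infty$ if and only if $f$ is affine on some interval $[L,\infty)$.*

*(b) Take $K=3^{H-2}$, which allows every policy with three actions and horizon $H$. For fixed, sufficiently small $\epsilon$, the ratio $N(\epsilon)/(Cd)$ is bounded by a polynomial in $H$ if and only if $c_f<\infty$, or $f(t)\ge\exp(t^a)$ for some $a>0$ and all large $t$.*

**Remark 5.3.** We do not use HLY's dual formulas for $\mathcal P$-type sets, since as printed they need not equal the robust value. With one action, $H=3$, and a reward depending only on $o_2$, both formulas return the nominal value. Lemma A.2 provides an independent simulation lemma. Together with Lemma A.3, it converts any TV estimation guarantee, including one for PSRs, into a bound on robust values.

*Proof sketch of Theorem 5.1.* There are three steps. (i) **Moving the adversary.** A causal channel that maps an estimated model to the true one also maps an adversary for the first to an adversary for the second. Data processing verifies all constraints at once. (ii) **Amplifying a rare event.** For superlinear $f$, we place an echo phase before a rare, poorly covered decision. (iii) **Hiding a gamble.** For linear growth, the adversary moves a constant amount of mass onto contexts of nominal probability about $1/L$. Further perturbations there are cheap, so the optimal policy takes a favorable gamble only with a small probability, just low enough that attacking it does not pay. The gain from this gamble is hard to learn from nominal data. Appendix D gives the full proof.

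## 6 Conclusion

The choice of divergence determines whether learning under $\mathcal P$-type sets is tractable. TV permits a horizon-free $\epsilon^{-2}$ sample complexity, while KL can require doubly exponentially many trajectories in the horizon. Our matching bounds concern finite model classes under type-II coverage. We have not determined the best dependence on the PSR parameters under type-I coverage, or the rates for linear growth at larger radii.

# Appendices

## A Technical Lemmas

### A.1 The Effect of Feedback

The constraint defining $\omega_r(p)$ is convex in $(r,p,q)$ and holds at $q=p$. Hence $\omega$ is jointly concave, with $\omega_r(p)\ge p$. It is nondecreasing in $r$. It is also nondecreasing in $p$, being concave with its maximum at $p=1$. Concavity gives
$$\omega_{\lambda r}(\lambda p)\ge\lambda\,\omega_r(p)\qquad(0\le\lambda\le1).\tag{1}$$

**Lemma A.1.** *If $Q\in B(P)$ and $g(\tau_H)\in[0,1]$, then $\mathbb E_Q^\pi g\le\omega_{\xi K(\pi)}(\mathbb E_P^\pi g)$.*

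*Proof.* Since $F$ is homogeneous and nonnegative,
$$\mathtt D_f(Q^\pi,P^\pi)=\sum_{x_H}\pi(x_H)F(Q(x_H),P(x_H))\le\sum_{\mathbf a}\Big(\max_{o_{2:H-1}}\pi(x_H)\Big)\mathtt D_f(Q_{\mathbf a},P_{\mathbf a})\le\xi K(\pi).$$
Now apply data processing to a Bernoulli variable with conditional mean $g$. ∎

### A.2 Simulation Lemma for Robust Values

For models $P,P'$, define
$$k(x_h)=\min\Big\{\frac{P'(x_j)}{P(x_j)}:\ j\le h,\ P(x_j)>0\Big\},\qquad\Gamma=\mathbb E_P^\pi[1-k(x_H)],$$
where $x_j$ ranges over the prefixes of $x_h$. Then $k(x_1)=1$, the function $k$ is nonincreasing along histories, and $kP\le P'$.

**Lemma A.2.** *For every policy $\pi$,*
$$V^\pi_{B(P')}-V^\pi_{B(P)}\le\begin{cases}\omega_{\xi K(\pi)}(\Gamma)&\text{if }c_f=\infty,\\ L\Gamma+s_f(L)\ \text{ for every }L\ge1&\text{if }c_f<\infty.\end{cases}$$

*Proof.* Let $Q\in B(P)$ attain $V^\pi_{B(P)}$. Put $Q_0=Q$ if $c_f=\infty$, and $Q_0=\min\{Q,LP\}$ otherwise. Put $Q_1=Q-Q_0$. Then $Q_0(x_1)=1$ and $\sum_oQ_0(x,a,o)\le Q_0(x)$.

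*Step 1: marking the excess mass.* Define a model $\tilde Q$ whose observations may carry a mark. After an unmarked history $x$ and an action $a$, it emits the unmarked symbol $o$ with probability $Q_0(x,a,o)/Q_0(x)$. With the remaining probability, and at all steps after the first mark, it emits a marked symbol $o$ with probability proportional to $Q_1(x,a,o)$. Here $x$ is the history with marks erased.

We have
$$Q_1(x)+Q_0(x)-\sum_oQ_0(x,a,o)=\sum_oQ_1(x,a,o).$$
By induction, the unmarked history $x$ has probability $Q_0(x)$, and the marked histories that erase to $x$ have total probability $Q_1(x)$. We regard $P$ as a model that never emits marks.

*Step 2: a causal channel.* The channel reads an input sequence and the actions, and produces unmarked observations. It starts in *copy mode*. Suppose that its output history is $x$ and the current action is $a$.

- In copy mode, a marked input is always copied, with its mark erased.
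- In copy mode, an unmarked input $o$ is copied with probability $k(x,a,o)/k(x)$. Otherwise the channel enters *free mode*, starting with the current output, and stays there.
- In free mode, it outputs $o$ with probability proportional to $P'(x,a,o)-k(x,a,o)P(x,a,o)$. If all these weights vanish, it outputs a fixed symbol.

On input $P$, the output is $P'$. Indeed, the probability of producing $x$ entirely in copy mode is $k(x)P(x)$. Suppose inductively that $x$ is produced with total probability $P'(x)$. The probability of producing $x$ and then making a free draw is $P'(x)-\sum_ok(x,a,o)P(x,a,o)$, which is the sum of the free-mode weights. Hence $(x,a,o)$ is produced with probability $P'(x,a,o)$.

Let $Q'$ be the output on input $\tilde Q$. It is a model, because its first $h$ observations depend only on $a_{1:h-1}$. For each $\mathbf a$, data processing gives
$$\mathtt D_f(Q'_{\mathbf a},P'_{\mathbf a})\le\mathtt D_f(\tilde Q_{\mathbf a},P_{\mathbf a})=\sum_{o_{2:H}}\big[F(Q_0(x_H),P(x_H))+c_fQ_1(x_H)\big].\tag{2}$$

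*Step 3: the change in value.* Let $S(x)$ be the probability of producing $x$ entirely in copy mode on input $\tilde Q$. Then $S\le\min\{Q,Q'\}$, and
$$S(x)-\sum_oS(x,a,o)=\sum_oQ_0(x,a,o)\,[k(x)-k(x,a,o)].$$
Since $R\in[0,1]$, weighting by the policy and summing gives
$$V_{Q'}^\pi-V_Q^\pi\le1-\sum_{x_H}\pi(x_H)S(x_H)=\sum_{h=2}^H\sum_{x_h}\pi(x_h)Q_0(x_h)[k(x_{h-1})-k(x_h)].\tag{3}$$

If $c_f=\infty$, then (2) shows that $Q'\in B(P')$. The right side of (3) telescopes to $\mathbb E_Q^\pi[1-k(x_H)]$, and Lemma A.1 finishes this case.

If $c_f<\infty$, the right side of (3) is at most $L\Gamma$, because $Q_0\le LP$. Write $s=s_f(L)$. By convexity of $f$, at each history
$$(1-s)\big[F(Q_0,P)+c_fQ_1\big]\le F(Q_0,P)+f'(L)Q_1\le F(Q,P).$$
With (2) and convexity of $\mathtt D_f$, this shows that $(1-s)Q'+sP'\in B(P')$. The value of $\pi$ in this model is at most $V^\pi_{Q'}+s$. ∎

**Lemma A.3.** *We have $\Gamma^2\le72\,\chi_{P'}(\pi|\rho)\,\mathtt D_{\mathtt H}^2(P^\rho,P'^\rho)$ whenever $\chi_{P'}(\pi|\rho)<\infty$. Also $\Gamma\le t\log(e/t)$, where $t$ is the TV distance between $P^\pi$ and $P'^\pi$.*

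*Proof.* Put $Z=1-k(x_H)P(x_H)/P'(x_H)$. Then $\Gamma=\mathbb E^\pi_{P'}Z$, so Cauchy–Schwarz gives $\Gamma^2\le\chi_{P'}(\pi|\rho)\,\mathbb E^\rho_{P'}Z^2$. Write $\|g\|^2=\sum_{x_H}\rho(x_H)g(x_H)^2$. Since $kP\le P'$,
$$(\mathbb E^\rho_{P'}Z^2)^{1/2}\le2\|\sqrt{P'}-\sqrt{kP}\|\le2\|\sqrt{P'}-\sqrt P\|+2\big(\mathbb E_P^\rho(1-\sqrt k)^2\big)^{1/2}.$$

Under $P$ and any policy, $\Lambda_h=P'(x_h)/P(x_h)$ is a supermartingale. Therefore $(1-\sqrt{\Lambda_h})_+$ is a submartingale, and its maximum is $1-\sqrt k$. Doob's $L^2$ inequality gives $\mathbb E_P^\rho(1-\sqrt k)^2\le4\|\sqrt{P'}-\sqrt P\|^2$. Hence
$$\mathbb E^\rho_{P'}Z^2\le36\|\sqrt{P'}-\sqrt P\|^2=72\,\mathtt D_{\mathtt H}^2(P^\rho,P'^\rho).$$

For the second claim, Doob's maximal inequality for $(1-\Lambda_h)_+$ gives $P^\pi(1-k\ge y)\le\min\{1,t/y\}$. Integrate over $y\in[0,1]$. ∎

## B MLE Analysis

The following estimate is standard.

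**Lemma B.1.** *With probability at least $1-\alpha$, we have $P^*\in\mathcal C$, and every $P\in\mathcal C$ satisfies $\mathtt D_{\mathtt H}^2(P^\rho,P^{*\rho})\le3\beta/(2N)$.*

*Proof.* Fix $P$ and put $W=\exp(\mathcal L(P)-\mathcal L(P^*))$. Since $\mathbb EW\le1$, we have $\Pr(W>e^\beta)\le e^{-\beta}$. If $\mathtt D_{\mathtt H}^2>3\beta/(2N)$, then also
$$\Pr(W\ge e^{-\beta})\le e^{\beta/2}\,\mathbb E\sqrt W=e^{\beta/2}(1-\mathtt D_{\mathtt H}^2)^N\le e^{-\beta}.$$
A union bound over $\Theta$ completes the proof. ∎

## C Proof of Theorem 4.1

Use the models of Section 4.1 with the following parameters.

- In (i), take $n=1$, $m=H-3$ and $p=1/(2N)$. Let $\mu_0,\mu_1$ be the point masses at $0$ and $1$.
- In (ii), take $\mu_0=\mathrm{Ber}(1/4)^{\otimes n}$, $\mu_1=\mathrm{Ber}(3/4)^{\otimes n}$ and $p=e^{-n/64}$. Let $m$ be the least integer with $\xi2^m\ge\log(2/p)$.

In both cases put $r=\xi2^m$.

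*Structure.* For $h\le m+1$, the future is independent of $\tau_h$. Take $\mathbf m(w)$ to be the unit vector of the first observation of $w$, multiplied by the conditional probability of its remaining observations. The conditioning inequality then holds with $\gamma=1$.

For $h\ge m+2$, the future is a mixture of two i.i.d. laws. The mixture weights are $E^{-1}\bar\psi(\tau_h)$, where the columns of $E$ are the two one-step laws. In both cases $\|E^{-1}v\|_1\le2\|v\|_1$, so $\gamma=1/2$ is valid.

The feature is constant before the arm is chosen. Afterwards it depends only on the arm and the later observations. The uniform policy chooses each arm with probability $1/2$, so the type-I coefficient is at most $2$.

*Indistinguishability.* Let $1-e_\sigma(\pi)$ be the probability that $\pi$ echoes correctly and chooses arm $\sigma$. Then $e_0(\pi)+e_1(\pi)\ge1$.

Couple the two models so that in each episode, with probability $1-p$, both use the same draw from $\mu_0$, whichever arm is chosen. With probability at least $(1-p)^N\ge1/2$, the learner then returns the same policy in both models. Hence, for some $\sigma$, we have $e_\sigma(\hat\pi)\ge1/2$ with probability at least $1/4$ in model $\sigma$.

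*Part (i).* Echoing and choosing arm $\sigma$ has robust value one, since a KL set preserves null events. Let $q=\max\{p,\min\{1,r/\log(1/p)\}\}$. Consider the model that raises the failure probability from $p$ to $q$ after a correct echo and the wrong arm. If $q>p$, its divergence under each action sequence is at most $2^{-m}q\log(1/p)\le\xi$. The value of any $\pi$ in this model is at most $1-q\,e_\sigma(\pi)$, which proves (i).

*Part (ii).* By Hoeffding's inequality, the failure probability is at most $e^{-n/8}$ for arm $\sigma$. It is at least $p/2$ for the other arm. Consider the model that conditions on failure after a correct echo and the wrong arm. Its divergence is at most $2^{-m}\log(2/p)\le\xi$. So every $\pi$ has robust value at most $1-e_\sigma(\pi)$.

The policy that echoes, chooses $\sigma$, and otherwise plays $0$ has feedback coefficient $2^m$. By Lemma A.1, its worst-case failure probability $q$ satisfies $qn/8-\log2\le r$. The choice of $m$ gives $r<n/32+2\log2$. Thus $q\le1/4+(24\log2)/n\le1/3$. The gap of $\pi$ is therefore at least $e_\sigma(\pi)-1/3$, which proves (ii). ∎

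## D Proof of Theorem 5.1 and Corollary 5.2

### D.1 Upper Bounds

Take $\alpha=1/10$, so that $\beta\le d\log40$. On the event of Lemma B.1,
$$V^{\hat\pi}_{B(P^*)}\ge\min_{P\in\mathcal C}V^{\hat\pi}_{B(P)}\ge\min_{P\in\mathcal C}V^{\pi^*}_{B(P)}.$$
Let $P$ attain the last minimum. Apply Lemma A.3 with $P'=P^*$ and $\pi=\pi^*$ to get $\Gamma^2\le108C\beta/N\le400Cd/N$. Hence $\Gamma\le\min\{1,20\delta_N\}$. Lemma A.2 and (1) now give both upper bounds.

### D.2 A Family of Guessing Problems

All lower bounds use one family. Its parameters are integers $m\ge0$ and $M\ge d$, numbers $p,b,u\in(0,1]$, and $r_0\in\{0,1/2\}$. The actions are $\{0,\pm1\}$, and $H=m+3$. The $2^d$ models $P_\sigma$ are indexed by $\sigma\in\{\pm1\}^M$ with $\sigma_i=1$ for $i>d$.

1. The observations $o_2,\dots,o_{m+1}$ are independent and uniform on $\{0,\pm1\}$. The echo is correct if $a_h=o_h$ at these steps.
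2. The observation $o_{m+2}$ is *blank* with probability $1-p$. Otherwise it is a uniform *context* $(i,\zeta)\in\{1,\dots,M\}\times\{\pm1\}$.
3. The agent *abstains* if $a_{m+2}=0$ and *guesses* otherwise. The last observation $z\in\{\pm1\}$ has mean $b\zeta\sigma_i$ after a guess in context $(i,\zeta)$, and mean zero in all other cases. We call $\zeta\sigma_i$ the *right guess*.

The reward is zero after an incorrect echo. After a correct echo, it is one on a blank, $r_0$ for abstaining in a context, and $\mathbf 1\{z=a_{m+2}\}$ for guessing in a context.

The observation alphabet here depends on the step, which loses no generality. To obtain a common alphabet, give each extra symbol nominal probability zero, and let the reward treat it as a fixed genuine symbol. By data processing, a policy that treats it in the same way keeps its robust value. No policy gains, since the original adversaries remain available.

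The *reference policy* $\pi_\sigma$ plays $a_1=a_H=0$, echoes correctly, and abstains on a blank. In a context, it makes the right guess with probability $u$ and otherwise abstains. Put
$$\mu=pd/M,\qquad v=4\mu u^2/C\le1/2.$$
The behavior policy $\rho$ agrees with $\pi_\sigma$, except that in contexts with $i\le d$ it guesses each sign with probability $v/2$ and otherwise abstains. It does not depend on $\sigma$. We have $K(\pi_\sigma)\le3^{m+1}$ and
$$\chi_{P_\sigma}(\pi_\sigma|\rho)=1-\mu+\mu\Big[\frac{2u^2}v+\frac{(1-u)^2}{1-v}\Big]\le2+\frac C2\le C.$$

For a policy $\pi$ and a sign $\varsigma$, let $g_i(\varsigma)$ be the probability that $\pi$ echoes correctly and guesses $\zeta\varsigma$ when the context index is $i$. This probability averages over the uniform echo symbols, the uniform sign $\zeta$, and the policy's randomness. Note that $g_i(1)+g_i(-1)\le1$.

The next lemma is a form of Assouad's argument.

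**Lemma D.1.** *Suppose that $3^{m+1}\le K$, that $\mu ub\le\delta_N/8$, and that each $\pi_\sigma$ is optimal for $P_\sigma$. Suppose also that every policy $\pi$ has gap at least $\frac Ed\sum_{i\le d}e_i(\pi,\sigma_i)$ in $P_\sigma$, where $e_i\in[0,1]$ and $e_i(\pi,1)+e_i(\pi,-1)\ge1$. Then $\mathfrak R_N\ge E/8$.*

*Proof.* The family is a $(K,C,d)$-problem. Flipping $\sigma_i$ changes the law of one trajectory by squared Hellinger distance
$$\frac{\mu v}d\big(1-\sqrt{1-b^2}\big)\le\frac{4(\mu ub)^2}{Cd}\le\frac1{16N}.$$
The two dataset laws therefore have Hellinger affinity at least $15/16$, and TV distance at most $\sqrt{1-(15/16)^2}<1/2$.

Under a uniform $\sigma$, it follows that $\mathbb Ee_i(\hat\pi,\sigma_i)\ge1/4$ for each $i\le d$. The average of the $e_i$ lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7>1/10$. The same then holds for some fixed $\sigma$. ∎

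### D.3 Superlinear Divergences

Choose $m$ with $3^{m+1}\le K<3^{m+2}$. Take $M=d$, $b=u=1$, $r_0=0$ and $p=\delta_N/8$. Since $c_f=\infty$, the uncertainty set preserves null events. Thus $\pi_\sigma$ has robust value one and is optimal.

Let $q=\omega_{\xi3^m}(p)$. Consider the model that raises the total probability of the contexts from $p$ to $q$ after a correct echo, and is otherwise nominal. Under each action sequence, its divergence is $3^{-m}[F(q,p)+F(1-q,1-p)]\le\xi$. The value of $\pi$ in this model is at most $1-\frac qd\sum_{i\le d}(1-g_i(\sigma_i))$.

Lemma D.1 with $e_i=1-g_i$, followed by (1), gives
$$\mathfrak R_N\ge q/8\ge\omega_{\xi K/9}(\delta_N/9)/8\ge\omega_{\xi K}(\delta_N)/72.$$

### D.4 Divergences of Linear Growth

Throughout this subsection, $m=0$, and $\gtrsim$ hides positive constants depending only on $f$ and $\xi$.

**Step 1: the bound $\mathfrak R_N\gtrsim\delta_N$.** Take $p=b=u=1$, $r_0=0$ and $M=\lceil8d/\delta_N\rceil$, and remove the blank symbol. Then $\delta_N/9\le\mu\le\delta_N/8$ and $K(\pi_\sigma)=2$.

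Put $w_0=\omega_{2\xi}(0)$. We have $w_0<1$, because $F(1,0)+F(0,1)=c_f+f(0)>2\xi$. By Lemma A.1, the robust value of $\pi_\sigma$ is at least $1-w_0$.

Consider the model that flips $z$ with probability $w_0$ after a right guess. A fixed guess is right in half of the contexts, so its divergence is $\frac12[F(w_0,0)+F(1-w_0,1)]\le\xi$. The value of $\pi$ in this model is $\frac{1-w_0}M\sum_{i\le M}g_i(\sigma_i)$. Thus $\pi_\sigma$ is optimal, and Lemma D.1 applies with $e_i=1-g_i$ and $E=(1-w_0)\mu$.

Our remaining goal is to prove
$$\mathfrak R_N\gtrsim\min\{s_f(L),L\delta_N\}\qquad\text{for all }L\ge1.\tag{4}$$
Step 1 covers any bounded range of $L$. We may therefore assume that $L$ exceeds a constant depending on $f$ and $\xi$, and that $s_f(L)>0$. In particular, $c_f>0$.

**Step 2: choosing the models.** Take $\ell,b,\ell_1,\ell_2,\Delta,G$ from Lemma E.1. As $L\to\infty$, we have $\ell_1\to\infty$, $f(\ell)/\ell\to c_f$ and $\Delta\to0$. Hence the continuous function
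$$q\mapsto F(1-q,1-q/\ell)+qf(\ell)/\ell+q\Delta/2\tag{5}$$
converges on $[0,1)$ to $f(1-q)+c_fq$. This limit is strictly increasing and equals $\xi$ at a unique $q_0\in(0,1)$. For large $L$, we can therefore fix $q\in[q_0/2,(1+q_0)/2]$ at which (5) equals $\xi$.

Take $p=q/\ell$ and $r_0=1/2$. Define
$$\Phi(q',\lambda)=F(1-q',1-p)+\Big(1-\frac\lambda2\Big)F(q',p)+\frac\lambda2\Big[F\Big(\frac{q'}2,p\frac{1+b}2\Big)+F\Big(\frac{q'}2,p\frac{1-b}2\Big)\Big].$$
The definitions of $\Delta$ and $q$ give
$$\Phi(q,\lambda)=\xi-(1-\lambda)q\Delta/2.\tag{6}$$

**Step 3: the reference policy has robust value at least $1-q/2$.** Put
$$A=-f'\Big(\frac{1-q}{1-p}\Big)+\frac{f'(\ell)}2+\frac{f'(\ell_1)+f'(\ell_2)}4,\qquad u=\frac G{4A}.$$
The first term of $A$ is nonnegative, since $p<q$. So $A\ge c_f/2$ for large $L$, and $0<u\le G/(2c_f)\le1/2$.

Let $Q\in B(P_\sigma)$, and fix $a_1=0$. Let $q'$ be the total probability of the contexts under $Q$. Let $w$ be the probability of reaching a context and winning the reward, if the right guess is always made.

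Average the constraints for the guesses $+1$ and $-1$. Each context appears once with its right guess and once with its wrong guess. Subadditivity of $F$ gives
$$\xi\ge F(1-q',1-p)+\frac12F(q',p)+\frac12F\Big(w,p\frac{1+b}2\Big)+\frac12F\Big(q'-w,p\frac{1-b}2\Big).$$
The right side equals $\xi$ at $(q',w)=(q,q/2)$. Bounding each term below by its tangent at this point yields
$$0\ge A(q'-q)-\frac G2\Big(w-\frac{q'}2\Big).$$
Therefore
$$V_Q^{\pi_\sigma}=1-\frac{q'}2+u\Big(w-\frac{q'}2\Big)\ge1-\frac q2.$$

**Step 4: an adversary for an arbitrary policy.** Put $\kappa=c_f+|f'((1-q_0)/4)|$ and $\vartheta=q\Delta/(4\kappa b)$. Given $\pi$, define
$$U=\{i\le d:g_i(\sigma_i)\le\vartheta\},\qquad W=\{i\le d:g_i(-\sigma_i)>\vartheta\},\qquad q'=q+\frac{q\Delta|U|}{2\kappa M}.$$
For large $L$, we have $q'-q\le(1-q_0)/4$, and hence $1-q'\ge(1-q_0)/4$. It follows that the slope of $\Phi(\cdot,\lambda)$ on $[q,q']$ is at most $\kappa$.

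Let $Q$ give the contexts total probability $q'$, spread uniformly. After a right guess in a context with $i\notin U$, let it make $z$ a fair sign. In all other cases it keeps the nominal law of $z$.

Under either fixed guess, the divergence of $Q$ is $\Phi(q',1-|U|/M)$. This is at most $\xi$, by (6) and the slope bound. Under abstention, the divergence is $\Phi(q',0)$, which is no larger by subadditivity. Thus $Q\in B(P_\sigma)$.

The value of $\pi$ in this model is
$$V_Q^\pi=1-\frac{q'}2+\frac{q'b}{2M}\Big[\sum_{i\in U}g_i(\sigma_i)-\sum_{i\le M}g_i(-\sigma_i)\Big].$$
Using $q\le q'\le1$, we obtain
$$1-\frac q2-V_Q^\pi\ \ge\ \frac{q\Delta|U|}{4\kappa M}-\frac{b\vartheta|U|}{2M}+\frac{qb\vartheta|W|}{2M}\ \ge\ \frac{q^2\Delta}{8\kappa M}\,|U\cup W|.\tag{7}$$
The right side is nonnegative, so Step 3 shows that $\pi_\sigma$ is optimal, with value $1-q/2$.

Let $e_i(\pi,\varsigma)$ be the indicator that $g_i(\varsigma)\le\vartheta$ or $g_i(-\varsigma)>\vartheta$. It cannot vanish for both signs. Hence (7) gives the gap condition of Lemma D.1 with $E=q^2\Delta d/(8\kappa M)$.

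**Step 5: conclusion.** Choose $M=d\lceil720\Delta/(c_fL\delta_N)\rceil$. Lemma E.1 gives $p\le3/L$ and $ub\le30\Delta/c_f$, so $\mu ub\le\delta_N/8$. Using $\lceil y\rceil\le\max\{1,2y\}$ and Lemma E.1 again,
$$\frac{\Delta d}M\ge\min\Big\{\Delta,\frac{c_fL\delta_N}{1440}\Big\}\ge\frac{c_f}{1440}\min\{s_f(L),L\delta_N\}.$$
Lemma D.1 now proves (4).

Finally, let $S$ be the larger of $\delta_N$ and $\sup_{L\ge1}\min\{s_f(L),L\delta_N\}$. We have shown that $\mathfrak R_N\gtrsim S$. At $L=2S/\delta_N$, we have $L\delta_N>S$, so $s_f(L)\le S$. Thus $\inf_L\{L\delta_N+s_f(L)\}\le3S$. This completes the proof of Theorem 5.1. ∎

### D.5 Proof of Corollary 5.2

*Linear growth.* If $f$ is affine on $[L,\infty)$, then $s_f(L)=0$ and $\mathfrak R_N\asymp\delta_N$. This includes TV. Otherwise, for each fixed $L$, the infimum in Theorem 5.1(ii) is at least $\min\{L\delta_N,s_f(L)\}$, which equals $L\delta_N$ for large $N$. Hence $\mathfrak R_N/\delta_N\to\infty$. In both cases the upper bound tends to zero and does not involve $K$.

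If $s_f(L)=L^{-a}$, then $\mathfrak R_N\asymp\delta_N^{a/(1+a)}$ and $N(\epsilon)\asymp Cd\,\epsilon^{-2-2/a}$. The Neyman, reverse KL and Hellinger divergences have $a=2$, $1$ and $1/2$, respectively.

*Superlinear growth.* The function $f(L)/L$ is continuous, nondecreasing and unbounded on $[1,\infty)$. Let $L_f(y)$ be the largest solution of $f(L)/L=y$, and put $r=\xi K$. We claim that if $73\epsilon\le1/2$ and $292\,\epsilon f(1/2)\le\xi$, then
$$\frac{Cd}{(73\epsilon)^2}\,L_f\Big(\frac r{146\epsilon}\Big)^2\le N(\epsilon)\le\Big\lceil\frac{400\,Cd}{\epsilon^2}\,L_f\Big(\frac{20r}\epsilon\Big)^2\Big\rceil.\tag{8}$$

For the upper bound, $q\ge Lp$ implies $F(q,p)\ge qf(L)/L$. Thus $\omega_r(p)\le\max\{Lp,rL/f(L)\}$. With $L=L_f(20r/\epsilon)$, Theorem 5.1(i) gives $\mathfrak R_N\le\epsilon$ once $\delta_N\le\epsilon/(20L)$.

For the lower bound, take $q=73\epsilon$ and $L=L_f(r/(2q))$. Then $F(q,q/L)=r/2$, and
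$$F(1-q,1-q/L)\le f(1-q)\le2qf(1/2)\le r/2.$$
So $\omega_r(q/L)\ge q$. Theorem 5.1(i) gives $\mathfrak R_N>\epsilon$ whenever $\delta_N\ge q/L$, which proves (8).

For KL, $y\le\log L_f(y)\le y+1$. For Pearson's divergence, $y+1\le L_f(y)\le y+2$. These give the last two rows of Table 1.

Since $L_f(y)\to\infty$, (8) shows that $\epsilon^2N(\epsilon)\to\infty$ as $\epsilon\to0$. This completes (a).

For $K=3^{H-2}$, (8) and the monotonicity of $L_f$ show that $N(\epsilon)/(Cd)$ is polynomially bounded in $H$ exactly when $L_f(y)\le(\log y)^{O(1)}$ as $y\to\infty$. This is equivalent to $f(t)\ge\exp(t^a)$ for some $a>0$ and all large $t$, which completes (b). ∎

## E Auxiliary Lemma

The following lemma selects a scale at which $f$ is regular enough for Section D.4. It requires no smoothness.

**Lemma E.1.** *Suppose that $c_f<\infty$ and $T=c_f-f'(L)>0$. There are $\ell>0$ and $b\in(0,1]$ such that, with $\ell_1=\ell/(1+b)$, $\ell_2=\ell/(1-b)$, and*
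$$\Delta=\frac12\Big[\frac{f(\ell_1)}{\ell_1}+\frac{f(\ell_2)}{\ell_2}\Big]-\frac{f(\ell)}\ell,\qquad G=f'(\ell_2)-f'(\ell_1),$$
*we have $\ell_1\ge L/3$, $G>0$ and $60\Delta\ge\max\{T,bG\}$. If $b=1$, both $f(\ell_2)/\ell_2$ and $f'(\ell_2)$ are read as $c_f$.*

*Proof.* Let $\nu$ be the image of the Stieltjes measure $df'$ under $t\mapsto1/t$. It is finite on bounded subsets of $(0,\infty)$. With $X=1/L$, we have $\nu((0,X))=T$.

Choosing $(\ell,b)$ amounts to choosing the interval $J=[j_-,j_+]=[1/\ell_2,1/\ell_1]$. Its midpoint is $1/\ell$, and $b$ is its half-length divided by its midpoint. For $t\ge\ell_1$,
$$f(t)=f(\ell_1)+f'(\ell_1)(t-\ell_1)+\int_{(\ell_1,\infty)}(t-t')_+\,df'(t').$$
So $f(t)/t$ is an affine function of $1/t$ plus $\int_{(0,j_+)}(w-1/t)_+\,\nu(dw)/w$. Taking the second difference gives
$$\Delta=\frac12\int_J\frac{\min\{w-j_-,\,j_+-w\}}w\,\nu(dw),\qquad\nu(\operatorname{int}J)\le G\le\nu(J).$$
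In particular, $\Delta>0$ implies $G>0$.

*Case 1: $\nu((0,2X])\le2\nu((0,X])$.* Take $J=[0,2X]$. Then $b=1$, $\ell_1=L/2$, and
$$\Delta\ge\tfrac12\nu((0,X])\ge\max\{T/2,\,G/4\}.$$

*Case 2: otherwise.* Now $\nu([X,2X])>T$. Let $I_0$ be a closed half of $[X,2X]$ with $\nu(I_0)\ge T/2$. Write $aI$ for the dilation of an interval $I$ by the factor $a$ about its center.

As long as $\nu(2I_n)>8\nu(I_n)$, let $I_{n+1}$ be the heaviest of the four closed quarters of $2I_n$. The half-length is halved and the mass at least doubles. Moreover,
$$3I_{n+1}\subseteq3I_n\subseteq[X/2,5X/2].$$
The last interval has finite mass, so the process stops at some interval $I$, with center $z$ and half-length $y$. It satisfies
$$\nu(2I)\le8\nu(I),\qquad y\,\nu(I)\ge XT/8.$$

Take $J=2I$. Then $\ell_1\ge2L/5$ and $b=2y/z<1$. On $I$, the integrand in the formula for $\Delta$ is at least $y/(z+y)\ge2y/(3z)$. Hence
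$$\Delta\ge\frac{y\,\nu(I)}{3z}\ge\max\Big\{\frac T{60},\frac{bG}{48}\Big\}.\qquad\blacksquare$$
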